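# Choosing Minibatches for Gaussian Process SGD: A Lower Bound for Every Sampling Rule and a Rule That Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch stochastic gradient descent (SGD) on a Gaussian process likelihood stalls at a statistical error that depends on the minibatch size $m$. We determine how far this error can be reduced by choosing the minibatches well. For a Matérn kernel of smoothness $\nu$ and $n$ observations in $[0,1]^d$, the smallest achievable squared error for the signal variance has order

$$m^{-2d/(4\nu+d)}+n^{-d/(2\nu+d)}.$$

The lower bound covers every sampling rule that does not use the labels, including rules that change over time. Neither standard rule attains it in general. Uniform sampling stalls at $m^{-d/(2\nu+d)}$, and nearest-neighbor sampling deteriorates to constant error as $n$ grows. The optimum is attained by nearest-neighbor sampling within a subsample of a prescribed size. For the RBF kernel on the cube, no rule improves on the rate of maximum likelihood on a single minibatch. We also construct a kernel with the same eigendecay as the Matérn kernel for which no rule improves on uniform sampling, even when $n$ is stretched-exponentially large in $m$.

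## 1 Introduction

Each step of exact likelihood training for a Gaussian process (GP) costs $O(n^3)$. Chen et al. (2021) showed that one can instead follow the likelihood gradient of $m\ll n$ randomly chosen observations. Their bounds contain a statistical term that does not decrease with the number of iterations. For the squared error of the signal variance, this term is $(\log m)^{-1/2+\varepsilon}$ under exponential eigendecay. They give no bound for that parameter under polynomial eigendecay.

Those guarantees concern uniform sampling, whereas their best experimental results use minibatches of nearest neighbors. Their third open problem asks for guarantees for such nearby sampling, and for ways to match the sampling to the kernel. A rule could use clusters, several spatial scales, unequal weights or a changing schedule, so one might hope to remove the statistical term altogether.

Two competing effects prevent this. A spread-out minibatch sees only the low frequencies of the process $f$, and all such minibatches see the same ones. A concentrated minibatch sees fine detail, which varies from place to place. But it resolves few directions, and one of them is always the local level of $f$, whose contribution does not average out. In the extreme case of $m\ge2$ replicates at one random input, the expected loss given $f$ is minimized at signal variance $\int f^2\,d\mathbb P$, whatever $m$ is.

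### 1.1 Main Contributions

- **A lower bound for all sampling rules.** Theorem 3.1 applies to every continuous kernel with unit diagonal on a compact set, to arbitrary inputs, and to every sequence of minibatches chosen without the labels. Both variances are unknown.
- **Matching rates for Matérn kernels.** Theorems 3.2 and 3.3 prove upper and lower bounds for every entry below, for all $\nu>0$ and $d\ge1$. Here $\tau=d/(2\nu+d)$.

| Sampling rule | Limiting squared error of the signal variance |
|---|---|
| Uniform | $m^{-\tau}$ |
| Nearest neighbors | $n^{-\tau}+\min\{1,\ n^{2-2\tau}/m^2\}$ |
| Best possible rule | $n^{-\tau}+m^{-2d/(4\nu+d)}$ |

- **Kernels for which selection does not help.** Theorem 3.4 treats the RBF kernel. Theorem 3.5 shows that eigendecay, the only kernel hypothesis in the single-kernel theorems of Chen et al. (2021), does not determine the best rate.

### 1.2 Related Work

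- **Full likelihood on a fixed domain.** With noisy data, the squared error $n^{-\tau}$ was obtained by Chen, Simpson and Ying (2000) for the Ornstein–Uhlenbeck process and by Tang et al. (2021) for Matérn models on grids. Castruccio (2026) gives a general efficiency theory, and Qaqish et al. (2026) give sharp rates for the RBF kernel. Our term $n^{-\tau}$ is this known rate. The dependence on $m$ is what we add.
- **Composite likelihood.** The mean minibatch loss is a composite marginal likelihood (Varin et al., 2011). The closest lower bound we know is that of Bachoc et al. (2019), who prove that certain weighted pairwise likelihood estimators of the variance are inconsistent for noiseless data. We allow noise, growing blocks, and arbitrary blocks and weights, and we find the optimal rate.
- **Conditional likelihoods.** Stein et al. (2004) observed that conditioning on some distant points can improve on nearest neighbors. Zhang et al. (2024) study Vecchia's approximation on a fixed domain. These objectives subtract one block likelihood from another and fall outside our setting.

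Two ideas in the proofs have classical antecedents. Balancing $\sqrt N$ against a spectral tail is familiar from the estimation of quadratic functionals (Bickel and Ritov, 1988). Expanding a kernel between separated sets is the basic device of hierarchical matrices (Hackbusch, 2015).

### 1.3 Organization

Section 2 gives the setting and Section 3 the results. Section 4 proves the general lower bound. Sections 5 to 7 discuss consequences and open problems. The remaining proofs are in the appendices.

## 2 Problem Setup

**Notation.** Constants $c,C>0$ may change between lines. They may depend on the kernel, the input distribution, $\Theta$ and $\theta^*$. They never depend on $m$, $n$, the iteration count $K$ or the sampling rule. In lower bounds they do not depend on step sizes or scalings. Probabilities are conditional on the inputs unless stated otherwise.

We observe

$$y_i=f(x_i)+\epsilon_i,\qquad f\sim\mathcal{GP}(0,\theta_1^*k_0),\qquad \epsilon_i\overset{\text{iid}}{\sim}\mathcal N(0,\theta_2^*),\qquad 1\le i\le n.$$

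The inputs, the process and the noise are independent. The kernel $k_0$ is known and satisfies $k_0(x,x)=1$. We write $k_0(x,x')=\langle\varphi(x),\varphi(x')\rangle$ for a feature map into a real Hilbert space $\mathcal H$.

### 2.1 Minibatch SGD Algorithm

A minibatch $\xi$ is a set of $m$ distinct indices. Let $\mathbf K_\xi$ be its kernel matrix, and put

$$\Sigma_\xi(\theta)=\theta_1\mathbf K_\xi+\theta_2\mathbf I,\qquad \ell_\xi(\theta)=y_\xi^\top\Sigma_\xi(\theta)^{-1}y_\xi+\log\det\Sigma_\xi(\theta).$$

Given positive scalings $S=\operatorname{diag}(s_1,s_2)$ and a starting point in $\Theta=[\theta_{\min},\theta_{\max}]^2$, the algorithm is

$$\theta^{(k)}=\Pi_\Theta\Big(\theta^{(k-1)}-\alpha_kS^{-1}\nabla\ell_{\xi_k}(\theta^{(k-1)})\Big),\tag{1}$$

where $\Pi_\Theta$ is the projection onto $\Theta$. Up to a factor of 2 in $S$, this is the update of Chen et al. (2021). They assume that the iterates remain in $\Theta$, in which case the projection does nothing.

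### 2.2 Sampling Methods

A *sampling rule* is any sequence $(\xi_k)$ that is independent of the labels given the inputs. It may depend on the inputs, the kernel and even $\theta^*$. The rule is *i.i.d.* if the $\xi_k$ are independent draws from one distribution $\pi$ determined by the inputs. We use three i.i.d. rules:

- *Uniform sampling* draws $\xi$ uniformly.
- *Nearby sampling* draws one point uniformly and adds its $m-1$ nearest neighbors.
- *Thinned nearby sampling* applies nearby sampling to the first $\tilde n$ observations only.

## 3 Theoretical Guarantees

**Assumption 3.1 (Parameters and steps).** We have $\theta_{\min}>0$, and $\theta^*$ is interior to $\Theta$. The steps are deterministic and positive, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

**Assumption 3.2 (Approximable kernel).** There are orthogonal projections $P_N$ of rank at most $N$ and numbers $\rho_N\to0$ such that $\sup_x\|(I-P_N)\varphi(x)\|^2\le\rho_N$.

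Assumption 3.1 is in force throughout. Assumption 3.2 holds for every continuous kernel on a compact set, because the image of $\varphi$ is compact. Define

$$\Gamma_m=\min_{N\ge1}(N+m\rho_N),\qquad \Lambda_m=\min_{N\ge1}(\sqrt N+m\rho_N),\qquad \varepsilon_m=\Gamma_m/m.$$

Then $\varepsilon_m\to0$. Also $\Gamma_m\le\Lambda_m^2$, since $(\sqrt N+x)^2\ge N+x$ for $x\ge0$.

**Definition 3.1 (Error floor).** A rule *has floor at least $r$* if, for all $t>0$,

$$\mathbb P\Big(\limsup_{K\to\infty}(\theta_1^{(K)}-\theta_1^*)^2<t^2r\Big)\le C\big(t+\sqrt{\varepsilon_m}\big)^{1/3}.\tag{2}$$

For an i.i.d. rule we require (2) also with $\liminf$ in place of $\limsup$.

Thus, for large $m$ and with probability $0.99$, the squared error exceeds $cr$ infinitely often. For an i.i.d. rule it does so at every sufficiently late iteration, and Fatou's lemma gives $\liminf_K\mathbb E(\theta_1^{(K)}-\theta_1^*)^2\ge cr$.

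**Theorem 3.1 (Lower bound for every rule).** *Under Assumption 3.2, for all $n\ge m$ and all inputs, every sampling rule has floor at least*

$$r=\Lambda_m^{-2}+\Gamma_n^{-1}.$$

*Moreover, for every probability vector $\pi$ on minibatches, the right side of (2) bounds the probability that $\sum_\xi\pi(\xi)\ell_\xi$ has a stationary point on $\Theta$ with $(\theta_1-\theta_1^*)^2<t^2r$.*

**Remark 3.1.** Stationary points include constrained ones on the boundary of $\Theta$. The second assertion does not involve the optimizer. It applies to every composite marginal likelihood estimator on $\Theta$ with blocks of size $m$ and nonnegative weights chosen without the labels.

### 3.1 Matérn Kernels

**Assumption 3.3 (Inputs).** The inputs are i.i.d. on $[0,1]^d$, with a density bounded above and away from zero.

The Matérn kernel has spectral density proportional to $(l^{-2}+|\omega|^2)^{-\nu-d/2}$, where $l,\nu>0$. Recall that $\tau=d/(2\nu+d)$.

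We say that a rule *attains $r$ with scaling $q$* if the following holds. For $m\ge m_0$, $S=\operatorname{diag}(q,m)$, and $\alpha_k=\alpha_1/k$ with $\alpha_1\ge\alpha_0$,

$$\mathbb E\|\theta^{(K)}-\theta^*\|^2\le C(K^{-2}+r)\quad\text{for all }K\ge1.\tag{3}$$

Here $m_0$ and $\alpha_0$ are constants, and $C$ may also depend on $\alpha_1$.

**Theorem 3.2 (Uniform and nearby sampling).** *Let $k_0$ be Matérn and let Assumption 3.3 hold. With probability at least $1-C\exp(-cm^{1-\tau})$ over the inputs:*

1. *Uniform sampling has floor at least $m^{-\tau}$, and attains it with scaling $m^\tau$.*
2. *Nearby sampling has floor at least*
$$\mathcal E(m,n)=n^{-\tau}+\min\{1,\ n^{2-2\tau}/m^2\},$$
*and attains it with scaling $\max\{1,m/n^{1-\tau}\}$.*

**Remark 3.2 (More data can hurt).** As $n$ grows, $\mathcal E(m,n)$ decreases until $n\asymp m^{2/(2-\tau)}$. It then rises, and has constant order once $n\ge m^{1/(1-\tau)}$. The exact likelihood on one minibatch carries information of order $m^\tau$, so it is the way the minibatches are chosen that causes this failure.

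**Theorem 3.3 (The optimal rule).** *For the Matérn kernel and any inputs in $[0,1]^d$, every sampling rule has floor at least*

$$r^*=m^{-2d/(4\nu+d)}+n^{-d/(2\nu+d)}.$$

*Under Assumption 3.3, with the probability in Theorem 3.2, thinned nearby sampling with*

$$\tilde n=\min\Big\{n,\ \big\lceil m^{(4\nu+2d)/(4\nu+d)}\big\rceil\Big\}$$

*attains $r^*$ with scaling $\max\{1,m/\tilde n^{1-\tau}\}$.*

In particular, some rule matches the full-likelihood rate $n^{-\tau}$ if and only if $m\gtrsim n^{(4\nu+d)/(4\nu+2d)}$.

### 3.2 The RBF Kernel

**Theorem 3.4.** *Let $k_0(x,x')=\exp(-|x-x'|^2/2l^2)$ on $[0,1]^d$, and let $m\ge16$.*

1. *For any inputs, every rule has floor at least $(\log\log m/\log m)^d$.*
2. *Fix $\epsilon\in(0,1)$, let $m\le n^{1-\epsilon}$, and let Assumption 3.3 hold. With probability at least $1-C\exp(-cn^{1-\epsilon})$ over the inputs, nearby sampling has floor at least $1$. The constants may depend on $\epsilon$.*

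Qaqish et al. (2026, Theorem 3.1 and Corollary 3.6) show that maximum likelihood on $m$ random points has squared error $O_{\mathbb P}((\log\log m/\log m)^d)$ for the signal variance. Unlimited data, unlimited iterations and the best rule therefore give no better rate than fitting one minibatch.

### 3.3 Eigendecay Does Not Determine the Best Rate

Let $\mathcal X\subset\mathbb R$ be the Cantor set with its uniform measure. Let $r_j(x)\in\{-1,1\}$ record the $j$th ternary digit of $x$. For $b>1/2$, define

$$k_0(x,x')=\frac1{\zeta(2b)}\sum_{j\ge1}j^{-2b}r_j(x)r_j(x').\tag{4}$$

This kernel is continuous. The $r_j$ are independent signs, so its eigenvalues are exactly $j^{-2b}/\zeta(2b)$.

**Theorem 3.5.** *For the kernel (4), suppose the inputs are i.i.d. uniform and $\log n\le m^{1/(2b)}/32$. With probability at least $1-Ce^{-cm}$ over the inputs, every rule has floor at least $m^{-1/(2b)}$. Uniform sampling attains this with scaling $m^{1/(2b)}$.*

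The Matérn kernel with $2b=1/\tau$ has eigenvalues of the same order (Widom, 1963). Its best rate in $m$ is the polynomially smaller $m^{-2/(4b-1)}$.

## 4 Proof of the General Lower Bound

We write a late iterate as a weighted sum of minibatch scores plus a small remainder. The signal scores receive nonnegative weights, and the noise scores receive a small total weight. We show that every such sum fluctuates too much relative to its sensitivity to $\theta_1$.

### 4.1 Key Lemmas

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $\mathbf K_\xi$. Define two effective dimensions and a curvature matrix:

$$D(\xi)=\sum_j\frac{\lambda_j}{1+\lambda_j},\qquad J(\xi)=\sum_j\frac{\lambda_j^2}{(1+\lambda_j)^2},\qquad H(\theta;\xi)=\sum_j\frac{(\lambda_j,1)^\top(\lambda_j,1)}{(\theta_1\lambda_j+\theta_2)^2}.$$

With $B_1=\mathbf K_\xi\Sigma_\xi(\theta)^{-2}$ and $B_2=\Sigma_\xi(\theta)^{-2}$, put

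$$Z_i(\theta;\xi)=y_\xi^\top B_iy_\xi-\operatorname{tr}\big(B_i\Sigma_\xi(\theta^*)\big),\qquad i=1,2.$$

Since $\partial_i\ell_\xi=\operatorname{tr}(B_i\Sigma_\xi(\theta))-y_\xi^\top B_iy_\xi$, we have exactly

$$\nabla\ell_\xi(\theta)=H(\theta;\xi)(\theta-\theta^*)-Z(\theta;\xi).\tag{5}$$

This is the decomposition used by Chen et al. (2021). We extend $\ell,D,J,H,Z$ linearly to weights on minibatches, so that, for example, $D(\mu)=\sum_\xi\mu(\xi)D(\xi)$.

**Lemma 4.1 (One minibatch).** *Uniformly in $\xi$ and $\theta\in\Theta$:*

1. *$cJ\le H_{11}\le CJ$, $\ 0\le H_{12}\le CD$, and $c(m-2D)\le H_{22}\le Cm$. Also $|H_{ij}(\theta)-H_{ij}(\theta^*)|\le CH_{ij}(\theta^*)\|\theta-\theta^*\|$.*
2. *For every orthogonal projection $P$,*
$$\tfrac14\le J(\xi)\le D(\xi)\le\operatorname{rank}P+\sum_{i\in\xi}\|(I-P)\varphi(x_i)\|^2.$$
*In particular $D(\xi)\le\Gamma_m$. If $D(\xi)<m/2$, then $H$ is positive definite.*
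3. *$\mathbb E\|Z_1(\cdot;\xi)\|_{C^1(\Theta)}^2\le CD(\xi)$ and $\mathbb E\|Z_2(\cdot;\xi)\|_{C^1(\Theta)}^2\le Cm$.*

The proof is in Appendix B. By linearity and Jensen's inequality, parts 1 and 3 also hold for probability vectors in place of $\xi$.

**Lemma 4.2 (Weighted scores).** *Let $\mu$ be a probability vector on minibatches. Let $\mu'\ge0$ have total mass $|\mu'|$ at most a small constant. Put*

$$Q=Z_1(\theta^*;\mu)-Z_2(\theta^*;\mu'),\qquad \sigma^2=\mathbb EQ^2,\qquad \mathcal I=H_{11}(\theta^*;\mu)-H_{12}(\theta^*;\mu').$$

*Then, for every $N\ge1$,*

$$\sigma\ge c,\qquad \mathcal I\le C(\sqrt N\,\sigma+m\rho_N),\qquad \mathcal I\le C\sqrt{\Gamma_n}\,\sigma.\tag{6}$$

*Proof.* Define $F_\xi g=(\langle g,\varphi(x_i)\rangle)_{i\in\xi}$ and $U_\xi=F_\xi^*F_\xi$. Then $F_\xi F_\xi^*=\mathbf K_\xi$ and $\operatorname{tr}U_\xi=m$. Write $y_\xi=\sqrt{\theta_1^*}F_\xi z+\epsilon_\xi$, where $z$ is standard Gaussian on the span of $\varphi(x_1),\dots,\varphi(x_n)$. Then

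$$\mathbb E[Q\mid z]=\theta_1^*(\langle z,Az\rangle-\operatorname{tr}A),\qquad A=A_1-A_2,$$

where

$$A_1=\sum_\xi\mu(\xi)U_\xi^2(\theta_1^*U_\xi+\theta_2^*)^{-2},\qquad A_2=\sum_\xi\mu'(\xi)U_\xi(\theta_1^*U_\xi+\theta_2^*)^{-2}.$$

Both operators are positive semidefinite, and $\operatorname{tr}A=\mathcal I$. Conditional Jensen and Cauchy–Schwarz give

$$\operatorname{tr}(P_NA)\le\sqrt N\|A\|_{\mathrm{HS}}\le C\sqrt N\,\sigma.\tag{7}$$

Fix $N_0$ with $\rho_{N_0}\le1/2$, and let $P=P_{N_0}$. Then $\operatorname{tr}(PU_\xi)\ge m/2$, so

$$\operatorname{tr}(PU_\xi^2)=\|U_\xi P\|_{\mathrm{HS}}^2\ge\frac{m^2}{4N_0}.$$

Since $\|U_\xi\|\le m$, we have $A_1\succeq cm^{-2}\sum_\xi\mu(\xi)U_\xi^2$. Also $\|A_2\|\le C|\mu'|$. Hence $\operatorname{tr}(PA)\ge c/N_0-CN_0|\mu'|$, and (7) gives $\sigma\ge c$.

Next, $A_1\preceq C\sum_\xi\mu(\xi)U_\xi$. Therefore

$$\operatorname{tr}((I-P_N)A)\le\operatorname{tr}((I-P_N)A_1)\le Cm\rho_N.$$

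Adding (7) proves the second bound.

Finally, write $Q=y^\top By-\mathbb E\,y^\top By$, where $B$ is the weighted sum of the minibatch matrices padded with zeros. Let $\mathbf K$ and $\Sigma$ be the kernel matrix and true covariance of all $n$ observations. Then

$$\mathcal I=\operatorname{tr}(B\mathbf K)\le\|\Sigma^{1/2}B\Sigma^{1/2}\|_F\,\|\Sigma^{-1/2}\mathbf K\Sigma^{-1/2}\|_F\le C\sigma\sqrt{\Gamma_n},$$

by Lemma 4.1(2) applied to the full sample. ∎

### 4.2 From Weighted Scores to Iterates

**Proposition 4.3.** *Fix probability vectors $\pi_1,\pi_2,\dots$ on minibatches. Run (1) with $\nabla\ell_{\pi_k}$ at step $k$, from a starting point in $\Theta$ that may depend on the labels. Let $q\ge1$, and let $L\ge1$ be a constant. Then*

$$\mathbb P\Big(\limsup_K|\theta_1^{(K)}-\theta_1^*|<t/R\Big)\le C(t+\sqrt{\varepsilon_m})^{1/3}$$

*in each of the following cases:*

- *(a) $R=\Lambda_m$ or $R=\sqrt{\Gamma_n}$.*
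- *(b) $D(\pi_k)\le Lq$ for all $k$, and $R=q$.*
- *(c) $q/L\le J(\pi_k)\le D(\pi_k)\le Lq$ for all $k$, and $R=\sqrt N$, where $m\rho_N\le c_1q$ for a sufficiently small constant $c_1$.*

*Proof.* We may assume that $u=t+\sqrt{\varepsilon_m}$ is below any fixed constant, since otherwise the bound is trivial. Put $\bar D=\sup_kD(\pi_k)$. In all cases,

$$\bar D\le m\varepsilon_m,\qquad \bar D\le CR^2.\tag{8}$$

The first bound is Lemma 4.1(2). The second follows in case (a) from $\Gamma_m\le\min\{\Lambda_m^2,\Gamma_n\}$, and in case (b) from $q\ge1$. In case (c) it follows from $\bar D\le N+c_1L\bar D$, taking $c_1\le1/(2L)$.

Let $\Delta_k=\theta^{(k)}-\theta^*$ and $\delta=t/R\le t$. Consider

$$E=\{|\Delta_{k,1}|\le\delta\text{ for all }k\ge k_0\}.$$

These events increase with $k_0$, so it suffices to bound $\mathbb P(E)$ for large $k_0$. We take $k_0$ so large that $\alpha_kH_{ii}(\theta;\pi_k)/s_i\le1/2$ for all $k>k_0$, $\theta\in\Theta$ and $i=1,2$. Write $\|X\|_E^2=\mathbb E[\|X\|^2\mathbf 1_E]$.

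**Step 1: the noise variance is accurate.** By (5) and Lemma 4.1, on $E$ and for $k>k_0$,

$$|\Delta_{k,2}|\le\Big(1-\frac{cm\alpha_k}{s_2}\Big)|\Delta_{k-1,2}|+\frac{\alpha_k}{s_2}\Big(Cm\delta+\sup_\Theta|Z_2(\cdot;\pi_k)|\Big).$$

Take the norm $\|\cdot\|_E$ and use $\sum\alpha_k=\infty$. This gives $k_1\ge k_0$ such that

$$\|\Delta_k\|_E\le r:=C(\delta+m^{-1/2})\quad\text{for all }k\ge k_1.$$

By (8), $\sqrt{\bar D}\,r\le Cu$.

**Step 2: linearization.** Put $H_k=H(\theta^*;\pi_k)$ and $Z_k=Z(\theta^*;\pi_k)$. For $k>k_1$, define $e_k$ by

$$\Delta_k=(I-\alpha_kS^{-1}H_k)\Delta_{k-1}+\alpha_kS^{-1}(Z_k-e_k).\tag{9}$$

We claim that

$$\mathbb E|e_{k,1}|\mathbf 1_E\le C(\bar Dr^2+\sqrt{\bar D}\,r),\qquad \mathbb E|e_{k,2}|\mathbf 1_E\le C(mr^2+\sqrt m\,r).\tag{10}$$

The error from evaluating $H$ and $Z$ at $\theta^*$ satisfies these bounds, by Lemma 4.1(1), Lemma 4.1(3) and Cauchy–Schwarz.

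It remains to account for the projection. On $E$ it does not affect the first coordinate, because $\delta$ is small. It affects the second only if $\theta_2^{(k)}$ is an endpoint, in which case $|\Delta_{k,2}|\ge c$. Its contribution to $e_{k,2}$ is therefore at most $C|\partial_2\ell_{\pi_k}(\theta^{(k-1)})|\,|\Delta_{k,2}|$. By (5), this has expectation at most $C(mr+\sqrt m)r$ on $E$. This proves (10).

**Step 3: the signs of the weights.** Fix $K>k_1$. Define deterministic vectors backwards by

$$p_K=(1,0)^\top,\qquad p_{k-1}=(I-\alpha_kH_kS^{-1})p_k.$$

Each of these matrices has nonnegative diagonal entries and nonpositive off-diagonal entries. Hence $p_{k,1}\ge0\ge p_{k,2}$ for all $k_1\le k\le K$. We can thus write $\alpha_kS^{-1}p_k=(a_k,-a_k')^\top$ with $a_k,a_k'\ge0$. With sums over $k_1<k\le K$, set

$$w=\sum a_k>0,\qquad \mu=\frac1w\sum a_k\pi_k,\qquad \mu'=\frac1w\sum a_k'\pi_k.$$

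Define $Q,\sigma,\mathcal I$ from these weights as in Lemma 4.2. Summing $p_k-p_{k-1}=H_k(a_k,-a_k')^\top$ gives

$$w\mathcal I=1-p_{k_1,1},\qquad w\big[H_{12}(\theta^*;\mu)-H_{22}(\theta^*;\mu')\big]=-p_{k_1,2}\ge0.\tag{11}$$

The second identity yields $|\mu'|\le C\bar D/m\le C\varepsilon_m$. So Lemma 4.2 applies.

The matrices $S^{-1/2}H_kS^{-1/2}$ are uniformly positive definite, because there are finitely many minibatches. Multiplied by $\alpha_k$, they have trace at most one. Since

$$S^{-1/2}p_{k-1}=(I-\alpha_kS^{-1/2}H_kS^{-1/2})S^{-1/2}p_k$$

and $\sum\alpha_k=\infty$, we get $p_{k_1}\to0$ as $K\to\infty$. Choose $K$ so large that $w\mathcal I\ge1/2$ and $\|p_{k_1}\|\operatorname{diam}\Theta\le\delta$.

**Step 4: $\mathcal I\le CR\sigma$.** In case (a), this follows from (6). In case (b), $\mathcal I\le Cq\le Cq\sigma$. In case (c), $\mathcal I\ge cq/L-C|\mu'|Lq\ge c'q$. For small $c_1$, the term $Cm\rho_N$ in (6) is then at most $\mathcal I/2$ and can be absorbed.

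**Step 5: anticoncentration.** Multiply (9) by $p_k^\top$ and sum over $k$:

$$\Delta_{K,1}=p_{k_1}^\top\Delta_{k_1}+w(Q-e),\qquad e=\frac1w\sum(a_ke_{k,1}-a_k'e_{k,2}).$$

By (10), $|\mu'|\le C\bar D/m$ and $\bar D\le m$, we have $\mathbb E|e|\mathbf 1_E\le Cu$. On $E$,

$$|Q|\le2\delta/w+|e|\le4t\mathcal I/R+|e|.$$

Step 4 and $\sigma\ge c$ now give $\mathbb E|Q|\mathbf 1_E\le Cu\sigma$.

The inequality of Carbery and Wright (2001, Theorem 8) states that a nonzero polynomial $Q$ of degree at most two in Gaussian variables satisfies $\mathbb P(|Q|\le v\|Q\|_{L^2})\le C\sqrt v$, with an absolute constant. Together with Markov's inequality, this gives $\mathbb P(E)\le C\sqrt v+Cu/v$. Take $v=u^{2/3}$. ∎

### 4.3 Proof of Theorem 3.1

Condition on the sequence of minibatches, which leaves the law of the labels unchanged. Proposition 4.3(a), with $\pi_k$ the point mass at $\xi_k$, gives (2).

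Next fix $\pi$. The stationary points of $\ell_\pi$ on $\Theta$ form a nonempty compact set. Measurably select one that minimizes $|\theta_1-\theta_1^*|$. Since $\Theta$ is a box and $S$ is diagonal, it is a fixed point of the iteration with $\pi_k\equiv\pi$. Proposition 4.3, started at this point, proves the assertion about stationary points.

For i.i.d. rules we use the following result of Davis et al. (2020, Section 6). Let a smooth objective on a compact box be definable in an o-minimal structure. Then projected SGD with bounded unbiased gradients and steps as in Assumption 3.1 almost surely has only stationary limit points.

Our objective is built from rational functions and logarithms, so it is definable. Given the data, (1) is projected SGD in the coordinates $S^{1/2}\theta$. The bound on stationary points therefore gives (2) with $\liminf$. ∎

**Remark 4.1.** The same argument turns cases (b) and (c) into floors of at least $R^{-2}$. For an i.i.d. rule, their hypotheses need only hold for its distribution $\pi$.

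## 5 Practical Considerations

For the signal variance, the size of the pool in which neighbors are sought is a tuning parameter. Theorem 3.3 sets it to about $m\cdot m^{d/(4\nu+d)}$. By (3), about $\tilde n/m$ iterations then reach the floor, which is one epoch over the pool. For the exponential kernel in the plane ($\nu=1/2$, $d=2$), a pool of $m^{3/2}$ points improves the squared error from $m^{-2/3}$ to $m^{-1}$.

These are statements about rates at a fixed lengthscale, and we report no experiments. They do not conflict with the benefits of nearby sampling that Chen et al. (2021) observe for prediction and for the noise variance.

## 6 Open Problems

1. Step 3 uses small steps to fix the signs of the weights. Can deliberately long steps beat the floor?
2. What changes when neighbors are chosen in a metric learned from the labels?
3. Which geometric property of a kernel decides whether $\Lambda_m^{-2}$ is attainable?

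## 7 Conclusion

No label-independent choice of minibatches removes the statistical error of GP minibatch SGD with diminishing steps. For Matérn kernels, the best choice improves its exponent from $d/(2\nu+d)$ to $2d/(4\nu+d)$. Nearest neighbors achieve this improvement when they are drawn from a pool of the right size.

## Appendix A. Proofs of Theorems 3.2 to 3.5

We use three lemmas, proved in Appendix B.

**Lemma A.1 (Convergence).** *Let $q\ge1$. Suppose an i.i.d. rule satisfies $J(\pi)\ge cq$, and $D(\xi)\le Cq$ on the support of $\pi$. Then it attains*

$$q^{-2}+\mathbb E\sup_\Theta\|S^{-1}Z(\cdot;\pi)\|^2$$

*with scaling $q$. This quantity is at most $C/q$.*

**Lemma A.2 (Matérn geometry).** *Let $k_0$ be Matérn and $0<h\le\sqrt d$.*

1. *On any cube of side $h$, all features $\varphi(x)$ lie within squared distance $Ch^{2\nu}$ of one subspace of dimension at most $C$. This holds for every stationary kernel whose spectral density is at most $C|\omega|^{-2\nu-d}$.*
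2. *Call the concentric cube of one third the side length the core of a cube. Suppose $M$ cubes of side $h$ have disjoint interiors, and each core contains at least $ch^{-2\nu}$ points of $\xi$. Then $J(\xi)\ge c'M$.*
3. *Suppose $\xi$ and $\xi'$ lie in balls of radius $h$ whose centers are at least $6h$ apart. Then*
$$T_{\xi\xi'}=\Sigma_\xi(\theta^*)^{-1/2}\operatorname{Cov}(y_\xi,y_{\xi'})\,\Sigma_{\xi'}(\theta^*)^{-1/2}$$
*satisfies $\|T_{\xi\xi'}\|_F\le C$.*

**Lemma A.3 (Nearby minibatches).** *Let $k_0$ be Matérn and let Assumption 3.3 hold. Let $\xi(i)$ be the nearby minibatch centered at $x_i$, and put $q=\max\{1,m/n^{1-\tau}\}$. With probability at least $1-C\exp(-cn^{1-\tau})$ over the inputs, there is $h>0$ such that for every $i$:*

1. *$cq\le J(\xi(i))\le D(\xi(i))\le Cq$.*
2. *The minibatch $\xi(i)$ lies within distance $h$ of $x_i$.*
3. *At most a fraction $Cqn^{-\tau}$ of the inputs lie within distance $6h$ of $x_i$.*

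Subdividing $[0,1]^d$ and applying Lemma A.2(1) shows that we may take $\rho_N=CN^{-2\nu/d}$. Choosing $N\asymp m^\tau$ and $N\asymp m^{2d/(4\nu+d)}$, respectively, gives

$$\Gamma_m\le Cm^\tau,\qquad \Lambda_m^2\le Cm^{2d/(4\nu+d)}.\tag{12}$$

### Proof of Theorem 3.2

*Uniform sampling.* Each fixed minibatch is an i.i.d. sample of size $m$. By Lemma A.3 with $n=m$, it has $J(\xi)\ge cm^\tau$ except with probability $C\exp(-cm^{1-\tau})$. By Markov's inequality, at least half of all minibatches have this property, except with twice that probability. Then $J(\pi)\ge cm^\tau$, while $D(\xi)\le Cm^\tau$ always holds by (12).

Lemma A.1 gives the upper bound. For the lower bound, use case (c) of Proposition 4.3 and Remark 4.1, with $q=m^\tau$ and $N=\lceil C'm^\tau\rceil$ for a large constant $C'$.

*Nearby sampling.* Take $q$ as in Lemma A.3, so that $\mathcal E(m,n)=n^{-\tau}+q^{-2}$. Theorem 3.1 and (12) give the floor $n^{-\tau}$. Case (b) gives the floor $q^{-2}$.

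For the upper bound, expand the variance of

$$\partial^\beta Z_j(\theta;\pi)=\frac1n\sum_i\partial^\beta Z_j(\theta;\xi(i)),\qquad \beta\in\{0,1\}^2,\quad j=1,2.$$

A pair of centers at distance at least $6h$ contributes a covariance of at most $C$, by (15) below and Lemma A.2(3). The other pairs form a fraction at most $Cqn^{-\tau}$. By (14), each contributes at most $Cq$ if $j=1$, and at most $Cm$ if $j=2$. Using (13) and $q\le m$,

$$\mathbb E\sup_\Theta\|S^{-1}Z(\cdot;\pi)\|^2\le C\,\frac{1+q^2n^{-\tau}}{q^2}+C\,\frac{1+mqn^{-\tau}}{m^2}\le C\mathcal E(m,n).$$

Lemma A.1 completes the proof. ∎

### Proof of Theorem 3.3

The lower bound is Theorem 3.1 combined with (12). For the upper bound, apply Theorem 3.2(2) to the first $\tilde n\ge m$ observations. Since $\tilde n^{2-\tau}\le4m^2$, we have $\mathcal E(m,\tilde n)\le5\tilde n^{-\tau}\le5r^*$. ∎

### Proof of Theorem 3.4

Use the features $\varphi_\beta(x)=e^{-|x|^2/2l^2}x^\beta/(l^{|\beta|}\sqrt{\beta!})$ for $\beta\in\mathbb N_0^d$. At most $p^d$ of them have $|\beta|<p$. The squares of the others sum to

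$$\mathbb P\big(\mathrm{Poisson}(|x|^2/l^2)\ge p\big)\le(d/l^2)^p/p!.$$

For $p=\lceil2\log m/\log\log m\rceil$ and large $m$, this is at most $1/m$. Hence $\Lambda_m^2\le Cp^d$, and Theorem 3.1 proves part 1.

For part 2, choose $\nu$ so large that $\tau\le\epsilon$. Lemma A.2(1) holds for the RBF kernel with this $\nu$. It is the only property of the kernel used for the upper bound on $D(\xi(i))$ in Lemma A.3. Since $m\le n^{1-\tau}$, we obtain $D(\xi(i))\le C$. Apply case (b) with $q=1$. ∎

### Proof of Theorem 3.5

We may assume $m$ is large. Here $\rho_N=CN^{1-2b}$, so $D(\xi)\le Cq$ with $q=m^{1/(2b)}$. We show that $J(\xi)\ge cq$ for all minibatches simultaneously. Case (c) with $N=\lceil C'q\rceil$ then gives the floor, and Lemma A.1 gives the upper bound.

Let $M=\lceil q\rceil\le m/8$. For fixed $\xi$, the $m\times M$ matrix $Y=(r_j(x_i))$ has independent sign entries, and $\mathbf K_\xi\succeq(c/m)YY^\top$. Call a column *bad* if its squared distance from the span of the earlier columns is less than $m/4$.

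Let $v$ be a vector of independent signs, $P$ a projection of rank at most $M$, and $g$ a standard Gaussian vector. Then

$$\mathbb Ee^{\|Pv\|^2/4}=\mathbb Ee^{\langle Pg,v\rangle/\sqrt2}\le\mathbb Ee^{\|Pg\|^2/4}\le2^{M/2}.$$

Given the earlier columns, a column is therefore bad with probability at most $2^{M/2}e^{-3m/16}\le e^{-m/8}$. The probability that some minibatch has at least $M/2$ bad columns is at most

$$n^m2^Me^{-mM/16}\le2^Me^{-mM/32}\le e^{-cm}.$$

Otherwise every minibatch has $M'\ge M/2$ good columns. Their Gram matrix, divided by $m$, has trace $M'$ and determinant at least $4^{-M'}$. Suppose $k$ of its eigenvalues are below $1/(16e)$. Applying $x\le e^{x-1}$ to the others bounds the determinant by $(16e)^{-k}e^k=16^{-k}$. Hence $k\le M'/2$.

It follows that $\mathbf K_\xi$ has at least $M/4$ eigenvalues above a constant, so $J(\xi)\ge cq$. ∎

## Appendix B. Proofs of Supporting Lemmas

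### Proof of Lemma 4.1

On $\Theta$ we have $\theta_1\lambda+\theta_2\asymp1+\lambda$, and the gradient of $\log(\theta_1\lambda+\theta_2)$ is bounded uniformly in $\lambda\ge0$. Together with $(1+\lambda)^{-2}\ge1-2\lambda/(1+\lambda)$, this proves part 1.

Since $\operatorname{tr}\mathbf K_\xi=m$, some eigenvalue is at least one, so $J\ge1/4$. The operator $U_\xi(I+U_\xi)^{-1}$ has trace $D(\xi)$ and is dominated by both $I$ and $U_\xi$. Splitting its trace along $P$ and $I-P$ gives the upper bound. If $H$ is singular, all $\lambda_j$ are equal, so $\mathbf K_\xi=\mathbf I$ and $D=m/2$. This proves part 2.

For part 3, the one-dimensional Sobolev inequality in each coordinate gives

$$\sup_\Theta F^2\le C\sum_{\beta\in\{0,1\}^2}\int_\Theta(\partial^\beta F)^2.\tag{13}$$

Let $|\beta|\le3$ and $v=\Sigma_\xi(\theta^*)^{-1/2}y_\xi$. Then $\partial^\beta Z_i=v^\top M_\xi v-\operatorname{tr}M_\xi$, where $M_\xi=\Sigma_\xi(\theta^*)\partial^\beta B_i$ is symmetric. Its eigenvalues have absolute value at most $C\lambda_j^{2-i}/(1+\lambda_j)$. Hence

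$$\operatorname{Var}\partial^\beta Z_1(\theta;\xi)\le CJ(\xi),\qquad \operatorname{Var}\partial^\beta Z_2(\theta;\xi)\le Cm.\tag{14}$$

Applying (13) to $Z_i$ and its first derivatives proves part 3. Since $\|M_\xi\|\le C$, Wick's formula also gives

$$\big|\operatorname{Cov}\big(\partial^\beta Z_i(\theta;\xi),\partial^\beta Z_i(\theta;\xi')\big)\big|=2\big|\operatorname{tr}(M_\xi T_{\xi\xi'}M_{\xi'}T_{\xi\xi'}^\top)\big|\le C\|T_{\xi\xi'}\|_F^2.\tag{15}$$

∎

### Proof of Lemma A.1

We have $q\le CJ(\pi)\le Cm\varepsilon_m$. For large $m$, the matrix $M=S^{-1}H(\theta;\pi)$ therefore satisfies

$$M_{11},M_{22}\ge c,\qquad 0\le M_{12}\le C,\qquad 0\le M_{21}\le C\varepsilon_m.$$

With these constants, put $\kappa=(2C/c)^2$ and $\|v\|_\kappa^2=v_1^2+\kappa v_2^2$. Once $\kappa\varepsilon_m\le1$,

$$\langle v,Mv\rangle_\kappa\ge c\|v\|_\kappa^2-2C|v_1v_2|\ge\gamma\|v\|_\kappa^2,\qquad \gamma=c/2.$$

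Put $V_k=\|\theta^{(k)}-\theta^*\|_\kappa^2$, and define

$$\eta=\sup_\Theta\|S^{-1}Z(\cdot;\pi)\|_\kappa^2,\qquad \eta'=\sum_\xi\pi(\xi)\sup_\Theta\|S^{-1}Z(\cdot;\xi)\|_\kappa^2.$$

By Jensen's inequality and Lemma 4.1(3), $\mathbb E\eta\le\mathbb E\eta'\le C/q$. This proves the last assertion of the lemma.

The projection is nonexpansive in $\|\cdot\|_\kappa$, and $S^{-1}H(\theta;\xi)$ is bounded on the support of $\pi$. Averaging over $\xi_k$, given the labels and the past,

$$\mathbb E[V_k\mid y,\xi_1,\dots,\xi_{k-1}]\le(1-2\gamma\alpha_k+C\alpha_k^2)V_{k-1}+2\alpha_k\sqrt{\eta V_{k-1}}+2\alpha_k^2\eta'.$$

Use $2\sqrt{\eta V}\le\gamma V+\eta/\gamma$ and $1/(qk)\le q^{-2}+k^{-2}$. Put $r=q^{-2}+\mathbb E\eta$. If $\alpha_1\ge4/\gamma$, then for all $k$ beyond a constant depending on $\alpha_1$,

$$\mathbb EV_k\le\Big(1-\frac3k\Big)\mathbb EV_{k-1}+\frac Ck(r+k^{-2}).$$

Multiply by $k(k-1)(k-2)$ and sum. Since $V_k$ is bounded, we obtain $\mathbb EV_K\le C(r+K^{-2})$. ∎

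### Proof of Lemma A.2

*Part 1.* Realize $\varphi(x)$ as $\omega\mapsto e^{i\omega\cdot x}$ in $L^2$ of the spectral measure, viewed as a real Hilbert space. Let $x_0$ be the center of the cube, and let $p>\nu$ be an integer. The functions

$$\mathbf 1_{\{|\omega|\le1/h\}}\,e^{i\omega\cdot x_0}\sum_{|\beta|<p}\frac{(i\omega)^\beta(x-x_0)^\beta}{\beta!}$$

lie in one space of dimension at most $p^d$. They approximate $\varphi(x)$ with squared error at most

$$C\int\min\{(h|\omega|)^{2p},1\}\,|\omega|^{-2\nu-d}\,d\omega\le Ch^{2\nu}.$$

For the other two parts, take $\mathcal H$ to be the reproducing kernel Hilbert space on $\mathbb R^d$. By the form of the spectral density, its norm is equivalent to the $L^2$ Sobolev norm of order $s=\nu+d/2$.

*Part 2.* Let $\psi_j$ be rescaled copies of one smooth bump, supported inside the $j$th cube and equal to one on its core. Let $g=\sum_jv_j\psi_j$. The supports are disjoint, so the squared Sobolev norm of $g$ of integer order $p$ is at most $Ch^{d-2p}\|v\|^2$. Hölder's inequality in the Fourier domain interpolates these bounds to

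$$\|g\|_{\mathcal H}^2\le Ch^{d-2s}\|v\|^2=Ch^{-2\nu}\|v\|^2.$$

On the other hand, $\langle g,U_\xi g\rangle=\sum_{i\in\xi}g(x_i)^2\ge ch^{-2\nu}\|v\|^2$. By the min–max principle, $\mathbf K_\xi$ has $M$ eigenvalues above a constant.

*Part 3.* As a function of the difference of its arguments, the kernel is

$$k_0(x)=c_\nu\int_0^\infty t^{\nu-1}e^{-t}e^{-|x|^2/(4l^2t)}\,dt.$$

A derivative $\partial^\beta$ of the last factor is bounded by $C_\beta t^{-|\beta|/2}e^{-|x|^2/(8l^2t)}$. Integrating gives

$$|\partial^\beta k_0(x)|\le C_\beta|x|^{2\nu-|\beta|}\qquad(|\beta|>2\nu,\ x\ne0).\tag{16}$$

Let $x_0,x_0'$ be the centers. Write the points as $x_0+hu$ and $x_0'+hu'$, with $|u|,|u'|\le1$. Fix an integer $p>2\nu$ and split

$$k_0(x_0-x_0'+hw)=G(w)+G'(w),$$

where $G$ is the Taylor polynomial at $w=0$ of degree less than $p$, and $G'$ is the remainder. For $|w|\le4$, the argument of $k_0$ has length at least $2h$. By (16) and Taylor's theorem, $|\partial^\beta G'(w)|\le C_\beta h^{2\nu}$ on this ball, for every $\beta$.

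The minibatches are disjoint, so their cross-covariance contains no noise term. The splitting therefore gives $T_{\xi\xi'}=T+T'$, where $T$ comes from $G$ and has rank at most $p^d$.

Let $\chi$ be smooth, equal to one on the unit ball, and supported in the ball of radius two. Expand $\chi(u)\chi(u')G'(u-u')$ in a Fourier series on $[-\pi,\pi]^{2d}$. For every $a>0$, its coefficients satisfy

$$|c_{jj'}|\le C_ah^{2\nu}(1+|j|)^{-a}(1+|j'|)^{-a}.$$

The function $g_j(x)=\chi(u)e^{ij\cdot u}$, with $u=(x-x_0)/h$, satisfies $\|g_j\|_{\mathcal H}\le Ch^{-\nu}(1+|j|)^s$ by scaling. Here real and imaginary parts are treated separately. Moreover $\|\Sigma_\xi(\theta^*)^{-1/2}F_\xi\|^2\le1/\theta_1^*$, and the same bounds hold for $\xi'$. Summing the rank-one terms with $a>s+d$ gives

$$\|T'\|_F\le C\sum_{j,j'}|c_{jj'}|\,h^{-2\nu}(1+|j|)^s(1+|j'|)^s\le C.$$

Finally, $T_{\xi\xi'}$ is the cross-covariance of two standard Gaussian vectors, so its operator norm is at most one. Thus $\|T\|\le1+C$ and $\|T\|_F\le p^{d/2}(1+C)$. ∎

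### Proof of Lemma A.3

Divide $[0,1]^d$ into cells of side $h_0=1/\lceil n^{\tau/d}\rceil$, so that $nh_0^d\asymp h_0^{-2\nu}\asymp n^{1-\tau}$. By Chernoff's inequality and a union bound, with the stated probability every cell has at most $Cn^{1-\tau}$ inputs and every core has at least $cn^{1-\tau}$.

Consider a ball of radius $r\le\sqrt d$ centered in the cube. It meets at most $C(1+r/h_0)^d$ cells. If $r\ge2\sqrt d\,h_0$, its interior contains at least $c(r/h_0)^d$ whole cells.

Let $r_i$ be the distance from $x_i$ to the farthest point of $\xi(i)$. Every input in the open ball of radius $r_i$ belongs to $\xi(i)$. Hence either $r_i<2\sqrt d\,h_0$ or $c(r_i/h_0)^dn^{1-\tau}\le m$. In both cases,

$$r_i\le h:=Ch_0q^{1/d}.$$

A ball of radius $6h$ meets at most $Cq$ cells, and so contains at most $Cqn^{1-\tau}$ inputs. This proves parts 2 and 3.

Apply Lemma A.2(1) to each cell that meets $\xi(i)$, and project onto the sum of the resulting subspaces. Lemma 4.1(2) gives $D(\xi(i))\le Cq+Cmh_0^{2\nu}\le Cq$.

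If $q$ is below a fixed constant, the lower bound follows from $J\ge1/4$. Otherwise, $m\le C(1+r_i/h_0)^dn^{1-\tau}$ forces $r_i\ge ch_0q^{1/d}\ge2\sqrt d\,h_0$. The minibatch then contains all inputs of at least $cq$ cells, and Lemma A.2(2) gives $J(\xi(i))\ge cq$. ∎

## References

- F. Bachoc, M. Bevilacqua and D. Velandia (2019). Composite likelihood estimation for a Gaussian process under fixed domain asymptotics. *Journal of Multivariate Analysis* 174, 104534.
- P. J. Bickel and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.
- A. Carbery and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8.
- S. Castruccio (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.
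- H. Chen, L. Zheng, R. Al Kontar and G. Raskutti (2021). Gaussian process inference using mini-batch stochastic gradient descent: convergence guarantees and empirical benefits. arXiv:2111.10461.
- H.-S. Chen, D. G. Simpson and Z. Ying (2000). Infill asymptotics for a stochastic process model with measurement error. *Statistica Sinica* 10.
- D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee (2020). Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics* 20.
- W. Hackbusch (2015). *Hierarchical Matrices: Algorithms and Analysis*. Springer.
- A. Qaqish, S. Banerjee and D. Li (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.
- M. L. Stein, Z. Chi and L. J. Welty (2004). Approximating likelihoods for large spatial data sets. *Journal of the Royal Statistical Society B* 66.
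- W. Tang, L. Zhang and S. Banerjee (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. *Journal of the Royal Statistical Society B* 83.
- C. Varin, N. Reid and D. Firth (2011). An overview of composite likelihood methods. *Statistica Sinica* 21.
- H. Widom (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Transactions of the American Mathematical Society* 109.
- L. Zhang, W. Tang and S. Banerjee (2024). Fixed-domain asymptotics under Vecchia's approximation of spatial process likelihoods. *Statistica Sinica* 34.
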